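# Intersection Formulae and the Marginal Function for Pointwise and Differential Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $L^p$, $1<p<\infty$, we intersect the set of fields with values in a fixed closed set $K$ with an affine space whose annihilator is governed by a first order differential operator of constant rank. Apart from trivial cases, neither set is compactly epi-Lipschitzian. We prove that the two sets are transversal if and only if the normals to $K$ have a compensated compactness property and an independence condition holds at the reference point. This condition involves the quasiconvex hull of the limiting normal cone. For div–curl pairs in $L^2$, with a scalar potential in at least two variables, the criterion reduces to the sign of one quadratic form. The same hull gives an intersection formula, a nonconvex Euler–Lagrange inclusion for multiple integrals with locally Lipschitz integrands of growth $p$, and, when minimizers are stable, an estimate for the subdifferential of the marginal function. The estimate is an equality when the constraints have a unique solution that is Lipschitz in the parameter.

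## 1. Introduction

Let $C_1$ and $C_2$ be closed subsets of a Banach space with a common point $w_0$. Jourani [11] derived the inclusion

$$\partial d(w_0,C_1\cap C_2)\subset k\,[\partial d(w_0,C_1)+\partial d(w_0,C_2)] \tag{1.1}$$

from a metric inequality, now called *transversality*: for some $k>0$,

$$d(w,C_1\cap(C_2+y))\le k\,[d(w,C_1)+d(w,C_2+y)] \tag{1.2}$$

for all $w$ near $w_0$ and all $y$ near $0$. Extending work of Ioffe [9] and of Clarke and Raïssi [6], he showed that (1.2) follows from two hypotheses. The sets must have no nonzero opposite normals at $w_0$, and one of them must be compactly epi-Lipschitzian. The second hypothesis is what allows the first to be checked at a single point. Its sequential and partial variants play the same role in the later theory [15].

These hypotheses exclude the basic intersection of multidimensional control and continuum mechanics,

$$C_1=\{w\in L^p(\Omega;E): w(x)\in K\ \text{a.e.}\},\qquad C_2=w_0+V. \tag{1.3}$$

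Here $K$ is a closed subset of a Euclidean space $E$, such as a nonsmooth constitutive law. The subspace $V$ expresses a linear differential constraint, such as being a gradient. There are two obstacles. First, $V$ has infinite codimension, and $C_1$ is not even sequentially normally compact unless $K=E$ (Mehlitz [13]). Second, weak limits convexify: under mild assumptions, the limiting normal cone to $C_1$ is dense in Clarke's (Mehlitz and Wachsmuth [14]). It can be the whole dual space even when (1.2) holds.

We overcome both obstacles by using the differential equation that the relevant normals nearly satisfy. This equation can supply the compactness that each set lacks. It also confines weak limits to a quasiconvex hull, which may be much smaller than the convex hull. There are three main results.

1. We give a necessary and sufficient condition for (1.2), for an arbitrary closed set $K$ (Theorem 4.1). For a scalar equation in divergence form in $L^2$, in at least two variables, it is a sign condition on the normals to $K$ (Corollary 4.2).

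2. Under this condition we obtain (1.1), and a formula with the quasiconvex hull for norm limits of Fréchet normals (Theorem 4.3). This leads to an Euler–Lagrange inclusion for multiple integrals. In one variable it is the partially convexified inclusion of Mordukhovich [15] and of Ioffe and Rockafellar [10]. In several variables it refines Clarke's inclusion [5], and the refinement can be strict. For integrands $f(x,\nabla u)$, the resulting description of norm limits of subgradients is exact (Theorem 4.6).

3. Under the stability assumption of [11], we estimate the limiting subdifferential of the marginal function by the same hull. Equality holds when the constraints have a unique solution that is Lipschitz in the parameter (Theorem 5.1). This computes the subdifferential of integral costs for strongly monotone Lipschitz systems that are nonsmooth in the gradient (Corollary 5.2).

The tools come from the compensated compactness theory of Murat [16] and Tartar [20], in the form given by Fonseca and Müller [7]. The construction in Proposition 3.4(b) is of the kind used in relaxation and in the localization of $G$-closures [3, 17]. Inequalities such as (3.1) have been studied by Yan and Zhou [21] and by Guerra, Raiță and Schrecker [8]. The exact formulae closest to ours concern generalized derivatives for a semilinear equation [4] and for the obstacle problem [18]. We do not claim that quasiconvex hulls can be computed in closed form in general.

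Throughout, $\Omega\subset\mathbb R^n$ is bounded and open, $1<p<\infty$, $1/p+1/q=1$, $X=L^p(\Omega;E)$ and $X^*=L^q(\Omega;E)$. The set $K$ is nonempty and closed, $V$ is a closed subspace of $X$ with annihilator $V^\perp$, and $w_0\in C_1$. We write $d_S=d(\cdot,S)$, and $\iota_S$ denotes the indicator function of $S$.

For a function $F$ finite at $w$, put

$$\partial^F_\varepsilon F(w)=\Big\{\xi:\ \liminf_{h\to0}\frac{F(w+h)-F(w)-\langle\xi,h\rangle}{\|h\|}\ge-\varepsilon\Big\},\qquad \partial^F=\partial_0^F .$$

The limiting subdifferential $\partial F(w)$ consists of the weak limits of sequences $\xi_j\in\partial^F_{\varepsilon_j}F(w_j)$ with $\varepsilon_j\downarrow0$, $w_j\to w$ and $F(w_j)\to F(w)$. Their norm limits form $\partial_sF(w)$. For Lipschitz functions on our spaces, $\partial$ is the approximate subdifferential used in [11] (see [15, Section 3.2.3]). The corresponding normal cones are $N^F$, $N$ and $N_s$.

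## 2. Preliminaries

Let $\mathcal B=\sum_iB_i\partial_i$ be an operator with constant coefficients acting on $E$-valued fields. We assume that $\mathbb B(\xi)=\sum_i\xi_iB_i$ has the same rank for all $\xi\ne0$. Its *wave cone* is $\Lambda=\bigcup_{\xi\neq0}\ker\mathbb B(\xi)$.

Let $\mathcal T$ be the space of finite sums of waves

$$c\cos(2\pi k\cdot x+\theta),\qquad k\in\mathbb Z^n\setminus\{0\},\quad c\in\ker\mathbb B(k),\quad\theta\in\mathbb R .$$

These sums are uniformly dense among smooth periodic $\mathcal B$-free fields of mean zero. We write $\|\cdot\|_\#$ for the $L^q$ norm on the unit cube. The *quasiconvex envelope* of a continuous function $h$ and the *quasiconvex hull* of a closed set $S\subset E$ are

$$Qh(s)=\inf_{\tau\in\mathcal T}\int_{[0,1]^n}h(s+\tau),\qquad S^{qc}=\{s: Q(d_S^q)(s)=0\},$$

with $\emptyset^{qc}=\emptyset$. Jensen's inequality gives $S\subset S^{qc}\subset\operatorname{cl}\operatorname{conv}S$.

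**Standing assumptions.** The space $V$ is related to $\mathcal B$ as follows.

**(V1)** If $\eta_j\in V^\perp$ and $\eta_j\rightharpoonup0$, then $\mathcal B\eta_j\to0$ in $W^{-1,q}(\Omega)$.

**(V2)** If $\phi\in C_c^\infty(\Omega)$ and $\tau\in\mathcal T$, then $d(\phi\,\tau(j\,\cdot),V^\perp)\to0$ as $j\to\infty$.

EXAMPLE 2.1. The assumptions hold in the following cases. To check (V2), it suffices to treat one wave with phase $\psi=j\xi\cdot x+\theta$.

(A) *Periodic fields.* Let $\Omega=(0,1)^n$ and let $E_0$ be a subspace of $E$. Let $V$ be the closure of $\{\mathcal B^*u+e: u\text{ smooth and periodic},\ e\in E_0\}$. Then $V^\perp=\operatorname{cl}\mathcal T+E_0^\perp$, and (V1) is clear. For (V2), approximate $\phi$ by trigonometric polynomials and use the continuity of $\xi\mapsto\ker\mathbb B(\xi)$.

(B) *Gradients.* Let $V=\{\nabla u:u\in W_0^{1,p}(\Omega;\mathbb R^l)\}$ and $\mathcal B=\operatorname{div}$, acting on rows. Then $V^\perp$ consists of the divergence free fields. If $c\perp\xi$, the field

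$$j^{-1}|\xi|^{-2}\operatorname{div}[\phi\sin\psi\,(c\otimes\xi-\xi\otimes c)]$$

is divergence free and equals $\phi\cos\psi\,c+O(1/j)$.

(C) *Functions with their gradients.* Let $V=\{(u,\nabla u):u\in W_0^{1,p}(\Omega;\mathbb R^l)\}$ and $\mathcal B(a,b)=\operatorname{div}b$. Then $V^\perp=\{(a,b):a=\operatorname{div}b\}$, and (V1) follows from Rellich's theorem. For constants $a,b$ with $b\xi=0$, put

$$b_j=\phi\cos\psi\,b+j^{-1}|\xi|^{-2}\sin\psi\,(\phi a-b\nabla\phi)\otimes\xi .$$

Then $(\operatorname{div}b_j,b_j)=\phi\cos\psi\,(a,b)+O(1/j)$.

(D) *Div–curl pairs.* Let $V=\{(\nabla u,\omega):u\in W_0^{1,p}(\Omega;\mathbb R^l),\ \operatorname{div}\omega=0\}$ and $\mathcal B(a,b)=(\operatorname{div}a,\operatorname{curl}b)$. Then

$$V^\perp=\{(a,\nabla v):\operatorname{div}a=0,\ v\in W_0^{1,q}(\Omega;\mathbb R^l)\}.$$

For (V2), use (B) and the potentials $j^{-1}\phi\sin\psi$.

We write $\sigma_j\xrightarrow{V}\sigma$ if $\sigma_j\rightharpoonup\sigma$ in $X^*$ and $d(\sigma_j-\sigma,V^\perp)\to0$. Approximating $1_D$ in $L^q$ by test functions, we deduce from (V2) that

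$$1_D\,\tau(j\,\cdot)\xrightarrow{V}0\qquad\text{for }\tau\in\mathcal T\text{ and measurable }D\subset\Omega. \tag{2.1}$$

We also use the Riemann–Lebesgue lemma in the following form. If $G(x,t)$ is bounded, measurable in $x$, and continuous and periodic in $t$, then

$$\int_DG(x,jx)\,dx\to\int_D\int_{[0,1]^n}G(x,t)\,dt\,dx. \tag{2.2}$$

THEOREM 2.2 [7, Proposition 3.4, Lemma 2.15 and Theorem 4.1]. *Let $\mathcal H$ be the class of continuous functions $h:E\to\mathbb R$ with $|h|\le C(1+|\cdot|^q)$ for some $C$.*

(a) *If $h\in\mathcal H$ and $Qh$ is finite, then $Qh$ is convex on every line with direction in $\Lambda$.*

(b) *Suppose that $v_j\rightharpoonup0$ in $X^*$, that $\mathcal Bv_j\to0$ in $W^{-1,q}$, and that $(v_j)$ generates the Young measure $(\nu_x)$. Then, for almost every $x$, we have $\int h\,d\nu_x\ge Qh(0)$ for all $h\in\mathcal H$.*

By (V1), part (b) applies to a subsequence of any sequence $v_j\xrightarrow{V}0$. By part (a),

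$$s_1,s_2\in S,\quad s_1-s_2\in\Lambda\quad\Longrightarrow\quad[s_1,s_2]\subset S^{qc}. \tag{2.3}$$

From now on, $f:\Omega\times E\to\mathbb R$ is measurable in $x$, satisfies $f(\cdot,0)\in L^1$, and obeys

$$|f(x,z)-f(x,z')|\le\big(\beta(x)+c|z|^{p-1}+c|z'|^{p-1}\big)|z-z'| \tag{2.4}$$

with $\beta\in L^q$. The functional $I_f(w)=\int f(x,w)\,dx$ is then Lipschitz on bounded sets. Put

$$g(x,z)=f(x,z)+\iota_K(z),\qquad I=I_f+\iota_{C_1},\qquad\beta_w=\beta+2c|w|^{p-1}.$$

Subdifferentials of $g$ are taken in $z$. For $w\in C_1$, the multifunction $x\mapsto\partial g(x,w(x))$ is measurable with closed values [19, Theorem 14.56].

We call $(w,\sigma)\in C_1\times X^*$ a *regular pair* if $\sigma(x)\in\partial^Fg(x,w(x))$ a.e. When $f=0$ we call it a *normal pair*.

LEMMA 2.3. (a) *Let $(w,\sigma)$ be a regular pair, and let $w'\in C_1$ agree with $w$ outside a measurable set $D$. Then $\sigma\in\partial^F_\rho I(w')$, where $\rho=\|(|\sigma|+\beta_{w'})1_D\|_q$. In particular, $\sigma\in\partial^FI(w)$.*

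(b) *If $\varepsilon>0$ and $\sigma\in\partial_\varepsilon^FI(w)$, there is a regular pair $(w',\sigma')$ with $\|w'-w\|\le\varepsilon$ and $\|\sigma'-\sigma\|\le p3^p\varepsilon$.*

(c) *If $w\in C_1$, $\sigma\in X^*$ and $\sigma(x)\in\partial g(x,w(x))$ a.e., then for each $\delta>0$ there is a regular pair $(w',\sigma')$ with $|w'-w|+|\sigma'-\sigma|\le\delta$ a.e.*

*Proof.* (a) Let $h_j\to0$ in $X$ with $w'+h_j\in C_1$. Set

$$e_j=[f(x,w')+\sigma\cdot h_j-f(x,w'+h_j)]^+/|h_j|,$$

with $e_j=0$ where $h_j=0$. Outside $D$, $e_j\to0$ in measure. By (2.4), the $e_j$ are dominated by a sequence converging in $L^q$ to $|\sigma|+\beta_{w'}$. Hence $\limsup\|e_j\|_q\le\rho$, and Hölder's inequality gives the claim.

(b) Choose $t\in(0,\varepsilon)$ so small that the value of $I-\sigma$ at $w$ exceeds its infimum on the closed ball $B(w,2t)$ by less than $3\varepsilon t$. Apply the Borwein–Preiss principle [2] with exponent $p$. It gives points $v_i$ in this ball, weights $\mu_i\ge0$ with sum one, and a point $w'$ with $\|w'-w\|<t$ which minimizes on the ball the integral functional with integrand

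$$g(x,z)-\sigma(x)\cdot z+\chi(x,z),\qquad\chi(x,z)=3\varepsilon t^{1-p}\sum_i\mu_i|z-v_i(x)|^p .$$

Replace $w'$, on sets of small measure, by constants from a countable dense subset $K_0$ of $K$. This shows that $w'(x)$ minimizes the integrand for almost every $x$. Since $\chi(x,\cdot)$ is $C^1$ for almost every $x$, the field $\sigma'=\sigma-\nabla_z\chi(\cdot,w')$ forms a regular pair with $w'$. Finally,

$$\|\sigma'-\sigma\|\le3\varepsilon t^{1-p}\,p\,(3t)^{p-1}=p3^p\varepsilon.$$

(c) The relation $s\in\partial^Fg(x,z)$ can be tested on $K_0$ with countably many quantifiers. Hence it defines a product measurable set of triples $(x,z,s)$. Now apply the definition of $\partial g$ and the von Neumann–Aumann selection theorem. ∎

## 3. Independence Conditions

We collect all normals to $K$ in the closed cone

$$N_K=\operatorname{cl}\bigcup_{z\in K}N^F(K,z),$$

and write $\mathcal N$ for the set of fields in $X^*$ with values in $N_K$. For $w\in C_1$, put

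$$\begin{aligned}\Sigma(w)&=\{\sigma\in X^*:\sigma(x)\in(\partial g(x,w(x)))^{qc}\ \text{a.e.}\},\\ \Sigma_0(w)&=\{\sigma\in X^*:\sigma(x)\in N(K,w(x))^{qc}\ \text{a.e.}\}.\end{aligned}$$

DEFINITION 3.1. (a) $N_K$ is *$V$-compact* if $\sigma_j\in\mathcal N$ and $\sigma_j\xrightarrow{V}0$ imply $\|\sigma_j\|\to0$.

(b) $N_K$ is *elliptic* if, for some $\kappa>0$,

$$\|\tau\|_\#\le\kappa\,\|d_{N_K}(\tau)\|_\#\qquad\text{for all }\tau\in\mathcal T. \tag{3.1}$$

(c) $C_1$ and $C_2$ are *qc-independent* at $w_0$ if $\Sigma_0(w_0)\cap V^\perp=\{0\}$.

Condition (a) replaces the compactly epi-Lipschitzian property. It is enough to test it on fields with small support.

PROPOSITION 3.2. *The following assertions are equivalent, and they imply that $N_K$ is elliptic.*

(i) *$N_K$ is $V$-compact.*

(ii) *There is $\delta>0$ such that $d(\sigma,V^\perp)\ge\delta\|\sigma\|$ whenever $\sigma\in\mathcal N$ and $|\{\sigma\ne0\}|\le\delta$.*

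*Proof.* Unit vectors of $X^*$ supported in sets of vanishing measure converge weakly to zero. Thus (i) implies (ii).

Assume (ii), and let $v\in X^*$ vanish outside a set $D$ with $0<|D|\le\delta$. Applying (ii) to a measurable pointwise projection of $v$ onto $N_K$ gives

$$\delta\|v\|\le d(v,V^\perp)+(1+\delta)\|d_{N_K}(v)\|_q .$$

Take $v=1_D\tau(j\,\cdot)$ and let $j\to\infty$. By (2.1) and (2.2), we obtain (3.1) with $\kappa=(1+\delta)/\delta$.

Now let $\sigma_j\in\mathcal N$ and $\sigma_j\xrightarrow{V}0$. Passing to a subsequence, we may suppose that $(\sigma_j)$ generates a Young measure $(\nu_x)$, which is carried by $N_K$. By (3.1), the function $h=(\kappa d_{N_K})^q-|\cdot|^q$ satisfies $Qh(0)=0$. Theorem 2.2(b) gives $\int|s|^q\,d\nu_x\le0$, so $\sigma_j\to0$ in measure.

Choose $t_j\downarrow0$ with $|\{|\sigma_j|>t_j\}|\to0$. The fields $\sigma_j1_{\{|\sigma_j|>t_j\}}$ belong to $\mathcal N$ and differ from $\sigma_j$ by a norm null sequence. By (ii), they tend to zero in norm. This proves (i). ∎

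Ellipticity involves neither the domain nor the boundary conditions. In several cases it is equivalent to $V$-compactness.

PROPOSITION 3.3. (a) *If $N_K$ is elliptic, then $N_K^{qc}\cap\Lambda=\{0\}$.*

(b) *In Example 2.1(A), $N_K$ is $V$-compact if and only if it is elliptic.*

(c) *In Example 2.1(C) with $\Omega$ an interval, $N_K$ is $V$-compact if and only if $N_K\cap\Lambda=\{0\}$.*

(d) *Let $p=2$. Suppose that $\Lambda$ is the zero set of a quadratic form $\Theta$, and that $\int\Theta(\eta_j)\to0$ for each weakly null sequence $(\eta_j)$ in $V^\perp$. Then $N_K$ is $V$-compact if and only if $\Theta$ or $-\Theta$ is strictly positive on $N_K\setminus\{0\}$.*

*Proof.* (a) For $s\in E$ and $\tau\in\mathcal T$, inequality (3.1) gives

$$\|s+\tau\|_\#\le\kappa\|d_{N_K}(s+\tau)\|_\#+(\kappa+1)|s| .$$

So the function $h=(2\kappa d_{N_K})^q-|\cdot|^q$ has a finite envelope $Qh$, which is positively homogeneous of degree $q>1$. If $s\in\Lambda$, the function $t\mapsto Qh(ts)$ is convex, with value and derivative zero at the origin. Hence $Qh(s)\ge0$. If $s\in N_K^{qc}$, then $Qh(s)\le-|s|^q$, because $\|s+\tau\|_\#\ge|s|$. The two inequalities force $s=0$.

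Necessity in (b) and (c) follows from Proposition 3.2 and part (a). To prove sufficiency in (b), (c) and (d), let $\sigma_j\in\mathcal N$ and $\sigma_j\xrightarrow{V}0$.

(b) The means of the $\sigma_j$ tend to zero, so there are $\tau_j\in\mathcal T$ with $\|\sigma_j-\tau_j\|\to0$. By (3.1), $\|\tau_j\|\le\kappa\|\sigma_j-\tau_j\|\to0$.

(c) Here $\Lambda=\mathbb R^l\times\{0\}$, so the hypothesis gives $|a|\le C|b|$ for $(a,b)\in N_K$. Up to a norm null sequence, $\sigma_j=(b_j',b_j)$ with $b_j\rightharpoonup0$ in $W^{1,q}$. The second components of $\sigma_j$ therefore tend to zero in norm, and so do the first.

(d) If $\pm\Theta\ge c|\cdot|^2$ on $N_K$ with $c>0$, then $c\|\sigma_j\|^2\le\pm\int\Theta(\sigma_j)\to0$.

Conversely, let $N_K$ be $V$-compact. By Proposition 3.2 and (a), $\Theta$ has no zero on $N_K^{qc}\setminus\{0\}$. Suppose that $s_1,s_2\in N_K$ and $\Theta(s_1)>0>\Theta(s_2)$. These vectors are linearly independent, and $\Theta(s_1-ts_2)=0$ for some $t>0$. By (2.3), the segment $[s_1,ts_2]$ lies in $N_K^{qc}\setminus\{0\}$. But $\Theta$ changes sign on this segment, a contradiction. ∎

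We next identify the limits of regular pairs.

PROPOSITION 3.4. *Let $w\in C_1$ and $S(x)=\partial g(x,w(x))$.*

(a) *If $(w_j,\sigma_j)$ are regular pairs, $w_j\to w$ and $\sigma_j\xrightarrow{V}\sigma$, then $\sigma\in\Sigma(w)$.*

(b) *If $N_K$ is elliptic and $\sigma\in\Sigma(w)$, there are selections $\sigma_j\in X^*$ of $S$ with $\sigma_j\xrightarrow{V}\sigma$. Consequently, $\sigma$ is a limit of the kind described in* (a).

*Proof.* (a) We may suppose that $w_j\to w$ a.e. and that $(\sigma_j-\sigma)$ generates a Young measure $(\nu_x)$. For almost every $x$, the measure $\nu_x$ is carried by the cluster points of $\sigma_j(x)-\sigma(x)$. Since $g(x,\cdot)$ is continuous on $K$, these points lie in $S(x)-\sigma(x)$. Theorem 2.2(b) yields

$$0=\int d^q_{S(x)}(\sigma(x)+s)\,d\nu_x(s)\ge Q(d^q_{S(x)})(\sigma(x)).$$

(b) Fix $\varepsilon\in(0,1)$, a uniformly dense sequence $(\tau_i)_{i\ge1}$ in $\mathcal T$, and a dense sequence $(e_k)$ in $X$. For almost every $x$ there is a first index $i$ such that

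$$\|d_{S(x)}(\sigma(x)+\tau_i)\|_\#<\varepsilon .$$

Let $D_i$ be the measurable set on which this index equals $i$. By the finite dimensional sum rule, every point of $S(x)$ is within $\beta_w(x)$ of $N_K$. Thus (3.1) gives

$$\|\tau_i\|_\#\le\gamma(x):=\kappa\,(1+|\sigma(x)|+\beta_w(x))\qquad(x\in D_i),$$

where $\gamma\in L^q$ does not depend on $\varepsilon$.

By (2.1) and (2.2), we can choose an integer $j_i$ so large that $v_i=1_{D_i}\tau_i(j_i\,\cdot)$ satisfies

$$\|v_i\|^q\le\int_{D_i}\gamma^q+2^{-i},\qquad\int_{D_i}d^q_{S(x)}(\sigma+v_i)\,dx\le\varepsilon^q(|D_i|+2^{-i}),$$

$$d(v_i,V^\perp)\le\varepsilon2^{-i},\qquad|\langle v_i,e_k\rangle|\le\varepsilon2^{-i}\quad(k\le1/\varepsilon).$$

The supports are disjoint, so $v^\varepsilon=\sum_iv_i$ converges in $X^*$, and $\|v^\varepsilon\|^q\le\|\gamma\|_q^q+1$. It follows that $v^\varepsilon\xrightarrow{V}0$ as $\varepsilon\to0$.

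Let $\sigma^\varepsilon(x)$ be a measurable projection of $\sigma(x)+v^\varepsilon(x)$ onto $S(x)$. Then

$$\|\sigma^\varepsilon-\sigma-v^\varepsilon\|\le\varepsilon(|\Omega|+1)^{1/q},$$

so $\sigma^\varepsilon\xrightarrow{V}\sigma$. The last assertion follows from Lemma 2.3(c). ∎

## 4. Intersection Formulae

We use the standard dual criterion for transversality [12, Theorem 1]. In an Asplund space, (1.2) holds if and only if there is $\delta>0$ such that

$$\|\xi_1+\xi_2\|\ge\delta(\|\xi_1\|+\|\xi_2\|)$$

for all Fréchet normals $\xi_i$ to $C_i$ at points within $\delta$ of $w_0$. The normal cone to $C_2$ is $V^\perp$. By Lemma 2.3(a) and (b), the criterion therefore says that, for some $\delta\in(0,1)$,

$$d(\sigma,V^\perp)\ge\delta\|\sigma\|\quad\text{for all normal pairs }(w,\sigma)\text{ with }\|w-w_0\|<\delta. \tag{4.1}$$

THEOREM 4.1. *Under* (V1) *and* (V2), *the sets* (1.3) *are transversal at $w_0$ if and only if $N_K$ is $V$-compact and the sets are qc-independent at $w_0$.*

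*Proof.* For sufficiency we follow the pattern of [11, Proposition 3.2]. If (4.1) fails for every $\delta$, there are normal pairs with $w_j\to w_0$, $\|\sigma_j\|=1$ and $d(\sigma_j,V^\perp)\to0$. Along a subsequence, $\sigma_j\rightharpoonup\sigma\in V^\perp$, and thus $\sigma_j\xrightarrow{V}\sigma$. Proposition 3.4(a), with $f=0$, gives $\sigma\in\Sigma_0(w_0)$. By qc-independence, $\sigma=0$. Then $V$-compactness gives $\|\sigma_j\|\to0$, a contradiction.

Conversely, assume (4.1). Since the unit sphere of $E$ is compact, there are $z_1,\dots,z_r\in K$ such that every $s\in N_K$ is within $\delta|s|/4$ of one of the cones $N^F(K,z_i)$.

Let $\sigma\in\mathcal N$ vanish outside a set $D$. On $D$, choose measurably an index $i(x)$ and a vector $\sigma'(x)\in N^F(K,z_{i(x)})$ with $|\sigma'-\sigma|\le\delta|\sigma|/4$, and put $w(x)=z_{i(x)}$. Outside $D$, put $w=w_0$ and $\sigma'=0$. Then $(w,\sigma')$ is a normal pair. Moreover, $\|w-w_0\|<\delta$ as soon as $|D|$ is below a threshold independent of $\sigma$. In that case

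$$d(\sigma,V^\perp)\ge\delta\|\sigma'\|-\|\sigma-\sigma'\|\ge\tfrac12\delta\|\sigma\| .$$

By Proposition 3.2, $N_K$ is $V$-compact and elliptic.

Finally, let $\sigma\in\Sigma_0(w_0)\cap V^\perp$. Proposition 3.4(b) gives normal pairs with $w_j\to w_0$ and $\sigma_j\xrightarrow{V}\sigma$. Then $d(\sigma_j,V^\perp)\to0$, so (4.1) forces $\|\sigma_j\|\to0$. Hence $\sigma=0$. ∎

*Remark.* Transversality at a single point restricts the normals to all of $K$. The reason is that every $L^p$ neighbourhood of $w_0$ contains fields taking any prescribed value of $K$ on a small set.

COROLLARY 4.2. *In Example 2.1(D), let $p=2$, $l=1$ and $n\ge2$. For a nonempty closed set $K\subset\mathbb R^n\times\mathbb R^n$, the following assertions are equivalent.*

(i) *$C_1$ and $w_0+V$ are transversal at $w_0$ for some $w_0\in C_1$.*

(ii) *The same holds for every $w_0\in C_1$.*

(iii) *For some $c>0$ and one fixed sign, every normal $(a,b)$ to $K$ satisfies*

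$$\pm\,a\cdot b\ge c\,(|a|^2+|b|^2).$$

*If $K$ is the graph of a continuous map $A:\mathbb R^n\to\mathbb R^n$, they hold if and only if $A$ is Lipschitz and $A$ or $-A$ is strongly monotone.*

*Proof.* We have $\ker\mathbb B(\xi)=\xi^\perp\times\mathbb R\xi$, so $\Lambda$ is the zero set of $\Theta(a,b)=a\cdot b$. Also, $\int\Theta(\eta)=0$ for all $\eta\in V^\perp$. By Proposition 3.3(d), assertion (iii) is equivalent to $V$-compactness. In view of Theorem 4.1, it remains to show that (iii) implies qc-independence at every point.

Compactness of the sphere gives $c',C>0$ such that $c'|s|^2\le\pm\Theta(s)+Cd_{N_K}^2(s)$ on $E$. By Parseval's identity, the mean of $\Theta(s+\tau)$ is $\Theta(s)$ for all $\tau\in\mathcal T$. Hence $\pm\Theta\ge c'|\cdot|^2$ on $N_K^{qc}$. Any $\sigma\in\Sigma_0(w_0)\cap V^\perp$ therefore satisfies $c'\|\sigma\|^2\le\pm\int\Theta(\sigma)=0$.

Now let $K$ be the graph of $A$. Assertion (iii) gives $|a|\le|b|/c$ for all normals, so $A$ is Lipschitz [19, Theorem 9.40]. At points of differentiability, $(-A'(e)^Tb,b)$ is a normal for every $b$. So $A'$ is uniformly definite, with a fixed sign, almost everywhere. Thus $A$ or $-A$ is strongly monotone.

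Conversely, let $A$ be $L$-Lipschitz and strongly monotone with constant $\alpha$. Every Fréchet normal $(a,b)$ satisfies $|a|\le L|b|$, and testing it on the increments $tb$, $t\downarrow0$, gives $a\cdot b\le-\alpha|b|^2$. This yields (iii). The case of $-A$ is symmetric. ∎

THEOREM 4.3. *Suppose that $N_K$ is $V$-compact and that the sets* (1.3) *are qc-independent at $w_0$. Then* (1.1) *holds, and*

$$N_s(C_1\cap C_2,w_0)\subset\Sigma_0(w_0)+V^\perp .$$

*More generally, for every integrand $f$ as in Section 2,*

$$\partial_s(I+\iota_{C_2})(w_0)\subset\Sigma(w_0)+V^\perp. \tag{4.2}$$

*Proof.* Theorem 4.1 gives (1.2). The proof of [11, Theorem 4.4] uses only this inequality, so (1.1) follows.

Let $\xi$ belong to the left side of (4.2). There are $w_j\to w_0$ in $C_1\cap C_2$ and $\varepsilon_j\downarrow0$ such that $w_j$ is a local minimizer of $I_f-\xi+\varepsilon_j\|\cdot-w_j\|$ on $C_1\cap C_2$. These functions have a common Lipschitz constant near $w_0$. By (1.2), there is $k'>0$ such that, for large $j$, the point $w_j$ is a local minimizer on $X$ of

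$$I+\big[k'd(\cdot,C_2)-\xi+\varepsilon_j\|\cdot-w_j\|\big].$$

The function in brackets is convex and Lipschitz. Apply the fuzzy sum rule [15, Theorem 2.33]: at a local minimum of the sum of a lower semicontinuous function and a Lipschitz function, the two terms have Fréchet subgradients, at arbitrarily close points, whose sum is arbitrarily small. Together with Lemma 2.3(b), this gives regular pairs $(w_j',\sigma_j)$ and fields $\eta_j\in V^\perp$ with

$$w_j'\to w_0,\qquad\|\eta_j\|\le k',\qquad\|\sigma_j+\eta_j-\xi\|\to0 .$$

Along a subsequence, $\eta_j\rightharpoonup\eta\in V^\perp$, and then $\sigma_j\xrightarrow{V}\xi-\eta$. By Proposition 3.4(a), $\xi-\eta\in\Sigma(w_0)$. The formula for $N_s$ is the case $f=0$. ∎

COROLLARY 4.4. *Let $N_K$ be $V$-compact, and let $w_0$ be a local minimizer of $I_f$ on $C_1\cap C_2$. Then $V^\perp$ contains either an element of $\Sigma(w_0)$ or a nonzero element of $\Sigma_0(w_0)$.*

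*In particular, let $u$ be a local minimizer in $W^{1,p}(\Omega;\mathbb R^l)$ of $\int f(x,u,\nabla u)\,dx$ with given boundary values, where $f$ is as in Section 2. Then there is $b\in L^q$ with $\operatorname{div}b\in L^q$ such that*

$$(\operatorname{div}b(x),\,b(x))\in\big(\partial f(x,u(x),\nabla u(x))\big)^{qc}\quad\text{a.e.}, \tag{4.3}$$

*the hull being that of Example 2.1(C).*

*Proof.* If the second alternative fails, apply (4.2) to $\xi=0$. For (4.3), take $K=E$, so that $N_K=\{0\}$ and $\Sigma_0(w_0)=\{0\}$. ∎

*Remark.* If $n=1$, test fields oscillate only in the first component, and $Q$ is convexification in that component. Thus (4.3) becomes the inclusion of [10, 15],

$$b'\in\operatorname{conv}\{a:(a,b)\in\partial f(x,u,u')\}.$$

If $l<n$, then $\Lambda=E$, and (4.3) is Clarke's inclusion [5]. Example 6.3 shows that the hull can be nonconvex in several variables.

To prove that the hull cannot be reduced, we must realize subgradients at fields that are themselves gradients. We use Alberti's theorem [1]: for $h\in L^p(\Omega;\mathbb R^n)$ and $0<\delta<1$, there is $\varphi\in W_0^{1,p}(\Omega)$ such that $\nabla\varphi=h$ outside a set of measure at most $\delta|\Omega|$, and $\|\nabla\varphi\|_p\le C_n\delta^{1/p-1}\|h\|_p$.

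LEMMA 4.5. *Let $K$ be the graph of a Lipschitz map $A:\mathbb R^{l\times n}\to\mathbb R^r$, where $r=0$ is allowed. For $u\in W_0^{1,p}(\Omega;\mathbb R^l)$, put $w[u]=(\nabla u,A(\nabla u))$. If $\sigma\in X^*$ is a selection of $\partial g(\cdot,w[u])$ and $\varepsilon>0$, there is $u'\in W_0^{1,p}$ with $\|u'-u\|<\varepsilon$ and $\sigma\in\partial^F_\varepsilon I(w[u'])$.*

*Proof.* Take the regular pair $(w',\sigma')$ of Lemma 2.3(c), and write $w'=(e',A(e'))$. Apply Alberti's theorem to the rows of $e'-\nabla u$, which are bounded by $\delta$. We obtain $\varphi$ with $\|\nabla\varphi\|_p=O(\delta^{1/p})$ such that $w[u+\varphi]=w'$ outside a set $D$ of measure $O(\delta)$.

As $\delta\to0$, the functions $|\sigma'|+\beta_{w[u+\varphi]}$ converge in $L^q$, so their norms on $D$ tend to zero. Since also $\sigma'\to\sigma$, Lemma 2.3(a) gives the result with $u'=u+\varphi$ and $\delta$ small. ∎

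THEOREM 4.6. *Let $J(u)=\int f(x,\nabla u)\,dx$ on $W_0^{1,p}(\Omega;\mathbb R^l)$, with $f$ as in Section 2. With the hull of Example 2.1(B),*

$$\partial_sJ(u)=\{-\operatorname{div}\sigma:\ \sigma\in L^q,\ \sigma(x)\in(\partial f(x,\nabla u(x)))^{qc}\ \text{a.e.}\}.$$

*Proof.* Take $K=E$ and identify $W_0^{1,p}$ with $V$. Any extension to $X$ of an element of $\partial_sJ(u)$ belongs to $\partial_s(I+\iota_V)(\nabla u)$. So (4.2) gives the inclusion $\subset$.

Conversely, let $\sigma\in\Sigma(\nabla u)$. The cone $N_K=\{0\}$ is elliptic, so Proposition 3.4(b) gives selections $\sigma_j$ of $\partial f(\cdot,\nabla u)$ with $\operatorname{div}\sigma_j\to\operatorname{div}\sigma$ in the norm of $W^{-1,q}$. By Lemma 4.5, $-\operatorname{div}\sigma_j\in\partial^F_{\varepsilon_j}J(u_j)$ for suitable $u_j\to u$ and $\varepsilon_j\to0$. ∎

## 5. Marginal Function

We now translate the differential constraint and consider

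$$m(y)=\inf\{I_f(w):w\in C_1\cap(V+y)\},\qquad y\in X .$$

Let $M(y)$ be the set of minimizers. We use the stability assumption of [11] in sequential form:

$$\begin{gathered}M(y)\neq\emptyset\text{ for }y\text{ near }y_0,\text{ and every sequence }w_j\in M(y_j)\\ \text{with }y_j\to y_0\text{ has a norm convergent subsequence.}\end{gathered} \tag{5.1}$$

The next theorem concerns the full limiting subdifferential, defined by weak limits.

THEOREM 5.1. (a) *Under* (5.1),

$$\partial m(y_0)\subset\bigcup_{w_0\in M(y_0)}\Sigma(w_0)\cap V^\perp .$$

(b) *Suppose that, for $y$ near $y_0$, the set $C_1\cap(V+y)$ is a single point $w(y)$, and that $w(\cdot)$ is Lipschitz near $y_0$. Then*

$$\partial m(y_0)=\Sigma(w(y_0))\cap V^\perp .$$

*Remark.* Given uniqueness, the Lipschitz property in (b) is a restatement of (1.2) at $w(y_0)$. It is therefore characterized by Theorem 4.1.

*Proof.* (a) Let $\eta_j\in\partial^F_{\varepsilon_j}m(y_j)$, where $\varepsilon_j\downarrow0$, $y_j\to y_0$, $m(y_j)\to m(y_0)$ and $\eta_j\rightharpoonup\eta$. Since $m$ is constant on cosets of $V$, we have $d(\eta_j,V^\perp)\le\varepsilon_j$. Thus $\eta\in V^\perp$ and $\eta_j\xrightarrow{V}\eta$.

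Choose $w_j\in M(y_j)$. By (5.1), we may suppose that $w_j\to w_0$, and continuity of $I_f$ gives $w_0\in M(y_0)$. For small $h$,

$$I(w_j+h)\ge m(y_j+h),$$

with equality at $h=0$. Hence $\eta_j\in\partial^F_{\varepsilon_j}I(w_j)$. Lemma 2.3(b) and Proposition 3.4(a) give $\eta\in\Sigma(w_0)$.

(b) Assumption (5.1) holds, so only the inclusion $\supset$ needs proof. Let $L$ be a Lipschitz constant for $w(\cdot)$, and put $w_0=w(y_0)$. For $\eta'\in V^\perp$ we have $\langle\eta',w(y')-w(y)\rangle=\langle\eta',y'-y\rangle$. Consequently, for $y$ near $y_0$,

$$\sigma\in\partial^F_\varepsilon I(w(y)),\quad\eta'\in V^\perp\quad\Longrightarrow\quad\eta'\in\partial^F_{L(\varepsilon+\|\sigma-\eta'\|)}m(y). \tag{5.2}$$

Let $\eta\in\Sigma(w_0)\cap V^\perp$. By the remark, Theorem 4.1 and Proposition 3.2, the cone $N_K$ is elliptic. Proposition 3.4(b) then gives regular pairs with $w_j\to w_0$ and $\sigma_j\xrightarrow{V}\eta$.

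Choose $\eta_j\in V^\perp$ with $\|\sigma_j-\eta_j\|\to0$, and set $y_j=y_0+w_j-w_0$. Then $y_j\to y_0$ and $w(y_j)=w_j$ for large $j$. By Lemma 2.3(a) and (5.2), $\eta_j\in\partial^F_{\varepsilon_j}m(y_j)$ with $\varepsilon_j\to0$. Since $\eta_j\rightharpoonup\eta$, we conclude that $\eta\in\partial m(y_0)$. ∎

For monotone systems, equality persists when only the right-hand side of the equation is varied.

COROLLARY 5.2. *In Example 2.1(D), let $p=2$, and let $K$ be the graph of a Lipschitz, strongly monotone map $A:\mathbb R^{l\times n}\to\mathbb R^{l\times n}$. For $\zeta\in H^{-1}$, let $u_\zeta\in H_0^1$ solve $-\operatorname{div}A(\nabla u_\zeta)=\zeta$, and put $\Phi(\zeta)=I_f(w[u_\zeta])$. Then*

$$\partial\Phi(\zeta)=\{v\in H_0^1:\ (a,\nabla v)\in\Sigma(w[u_\zeta])\ \text{for some }a\in L^2\text{ with }\operatorname{div}a=0\}.$$

*Proof.* Strong monotonicity gives a unique solution $w(y)$ for every $y\in X$, Lipschitz in $y$. Define $T\zeta=(0,\nabla(-\Delta)^{-1}\zeta)$, with Dirichlet conditions. Then $\Phi=m\circ T$, and $T^*(a,\nabla v)=v$ for $(a,\nabla v)\in V^\perp$. Since $m$ is locally Lipschitz, the chain rule [15, Section 3.2.1] gives $\partial\Phi(\zeta)\subset T^*\partial m(T\zeta)$. With Theorem 5.1, this proves the inclusion $\subset$.

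Conversely, let $\eta=(a,\nabla v)\in\Sigma(w[u_\zeta])\cap V^\perp$. As in the preceding proof, $N_K$ is elliptic. Proposition 3.4(b) and Lemma 4.5 give $\sigma_j\xrightarrow{V}\eta$ and $u_j\to u_\zeta$ with $\sigma_j\in\partial^F_{1/j}I(w[u_j])$.

Put $\zeta_j=-\operatorname{div}A(\nabla u_j)$. Then $\zeta_j\to\zeta$ and $w[u_j]=w(T\zeta_j)$. Choose $\eta_j\in V^\perp$ with $\|\sigma_j-\eta_j\|\to0$. By (5.2), $T^*\eta_j\in\partial^F_{\varepsilon_j}\Phi(\zeta_j)$ with $\varepsilon_j\to0$. Finally, $T^*\eta_j\rightharpoonup v$. ∎

## 6. Comparison of Conditions and Hulls

In this section $p=2$. The first example shows that it is not enough for the normals to avoid the wave cone.

EXAMPLE 6.1. In the setting of Corollary 4.2, let $K=\{(e,\omega):\omega=e\text{ or }\omega=-e\}$. Then $N_K=\{(a,b):a=\pm b\}$ meets $\Lambda$ only at zero. Each of the two subspaces forming $K$ gives a transversal pair. For their union, $a\cdot b$ takes both signs on $N_K$, so transversality fails at every point.

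The next example shows that qc-independence can hold when the independence condition of [11] fails. It also shows that, in Theorem 5.1, neither the limiting cone nor Clarke's generalized Jacobian can replace the hull.

EXAMPLE 6.2. In the setting of Corollary 4.2, take $n=2$ and $w_0=0$. Let $K$ be the graph of

$$A(e_1,e_2)=(\max\{e_1,3e_1\},\ \max\{e_2,3e_2\}).$$

This map is Lipschitz and strongly monotone, so the sets are transversal and qc-independent.

The cone $N(K,0)$ contains the complementary planes $\{a=-b\}$ and $\{a=-3b\}$. By alternating rapidly between these planes and using Lemma 2.3(a) and (c), we obtain every field of $X^*$ as a weak limit of normals. Hence $N(C_1,0)=X^*$, and the independence condition of [11] fails.

Now consider the normals

$$s_1=((-5,-1),(5,1)),\qquad s_2=((-9,3),(3,-1)).$$

Their difference $((4,-4),(2,2))$ lies in $\Lambda$. By (2.3), their midpoint $s_0=((-7,1),(4,0))$ lies in $N(K,0)^{qc}$. With $f(x,z)=-s_0\cdot z$, Theorem 5.1(b) gives $0\in\partial m(0)$.

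On the other hand, all matrices in Clarke's Jacobian $\partial_CA(0)$ are diagonal. So $s_0$ does not belong to the set

$$\{(-G^Tb,b):G\in\partial_CA(0),\ b\in\mathbb R^2\},$$

which contains $N(K,0)$. An estimate built on either of these two sets would miss the subgradient $0$.

Finally, the Euler–Lagrange inclusion can be strictly sharper than its convexified form in several variables.

EXAMPLE 6.3. In Example 2.1(B), take $l=n\ge2$, $\Omega$ connected, and $f(z)=-|\operatorname{tr}z|$. Then $S=\partial f(0)=\{\pm\mathrm{Id}\}$.

Let $\Pi$ be the orthogonal projection onto trace free matrices. The wave cone consists of the singular matrices, so Parseval's identity gives $\|\tau\|_\#\le C\|\Pi\tau\|_\#$ on $\mathcal T$. If $\|d_S(s+\tau_j)\|_\#\to0$, then $|\Pi s|^2+\|\Pi\tau_j\|_\#^2\to0$. Hence $\tau_j\to0$ and $s\in S$. Thus $S^{qc}=S$, and Theorem 4.6 yields

$$\partial_sJ(0)=\{\nabla\theta:\ \theta\text{ measurable},\ |\theta|=1\text{ a.e.}\}.$$

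The convexified inclusion admits every $\theta$ with $|\theta|\le1$. If such a $\theta$ is smooth and nonconstant, its gradient does not belong to $\partial_sJ(0)$.
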